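# The Computational Price of Differential Privacy under Mandated Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator under mandated disclosure must publish a table of nonnegative integers that meets given invariants exactly. Gong and Meng showed that conditioning on the invariants at most doubles the privacy budget, and asked for efficient implementations that retain this guarantee. We prove worst-case lower bounds for all mechanisms, whether or not they use conditioning. The bounds hold although the curator already has a feasible table and no accuracy is required.

For $d$ cells and invariants accessed through $T\ge 9d$ membership tests, the smallest attainable pure privacy budget is $(2+o(1))\ln(d/\ln T)$ as $d/\ln T\to\infty$. This result is unconditional. The same threshold governs worst-case running time for invariants given as circuits, provided circuit satisfiability requires exponential-size circuits.

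For a fixed family of invariant margins, and assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, a private mechanism with expected time polynomial in the table size and $1/\epsilon$ exists exactly when the family is decomposable. Under non-uniform $\mathsf{FPT}\ne\mathsf{W[1]}$, every other family forces a logarithmic budget on polynomial-time mechanisms, and this order is attained.

## 1 Privacy as a search problem

### 1.1 One solution in hand

Statistical agencies publish tables of counts, and some features of those tables must be exact. These features are called invariants. A privatized table has to agree with them, and it has to consist of nonnegative integers if it is to be issued as microdata. Producing one is therefore a search problem as well as a randomization problem.

The search can be difficult. Deciding whether a three-way table with given two-way margins exists is NP-complete [8, 17]. The curator, however, has an advantage: the confidential table satisfies its own invariants. She is like someone who holds a completed Sudoku grid and must publish a solution to the same clues, without betraying which solution she started from. It is natural to hope that she can start from her own grid and wander away.

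Gong and Meng [13] describe where she should end up. Their *congenial* mechanism conditions an ordinary private mechanism on the invariants. This multiplies the budget by at most two, for any invariant set. They supply a Metropolized independent sampler and leave two computational questions open. Can congenial privacy be realized efficiently under complex constraints? Can its guarantee survive when the chain is stopped after finitely many steps?

### 1.2 What is known and what we add

Later work gives mechanisms for linear equalities without nonnegativity [10, 12], and refines the meaning of privacy under invariants [4, 7]. The designers of the Census TopDown algorithm judged direct sampling infeasible and relied on total unimodularity [1]. The related hardness results concern particular tasks, such as finding a table from its margins alone [3, 8, 17] or computing sensitivity under constraints [14]. They do not exclude a mechanism that exploits the confidential table. The hardness of synthetic data [24] does apply to all mechanisms, but it needs an accuracy requirement and a universe too large to list.

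To our knowledge, no earlier result shows that feasibility alone forces an efficient mechanism to lose privacy. Section 2 proves this and finds the rate at which time buys privacy, including its leading constant. Section 3 determines which families of margins are affected.

Several ingredients are borrowed. Turning a private algorithm into a solver by group privacy is a known device; see for example [16]. Kamath, Kumar and Manurangsi [18] base privacy lower bounds on the success probability of satisfiability algorithms, and Talwar [23] proves oracle tradeoffs for private repetition. A recent preprint [25] also approaches private release through witness recovery; we have not been able to compare with it in full. Our tournament argument descends from Ko [19] and its uses in [9, 15]. A deterministic, perfectly private mechanism is a canonical form in the sense of Fortnow and Grochow [11]. Other sources are credited where they are used.

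### 1.3 Mechanisms and guarantees

A table is a vector $s\in\mathbb N^d$ of counts, with $n=\|s\|_1$ records. Two tables with the same total are at *distance* $k$ if $\|s-s'\|_1=2k$, so that $k$ records must change to turn one into the other. An *invariant set* $\mathcal S\subseteq\mathbb N^d$ is a set of tables with a common total.

A mechanism $M$ has access to $\mathcal S$ and receives a confidential table $s\in\mathcal S$. It is *conforming* if $P(M(s)\in\mathcal S)\ge 1/2$ on every such input, and *exactly conforming* if this probability is one.

**Definition 1.1.** $M$ is *$\epsilon$-private* if, for every $k$, all $s,s'\in\mathcal S$ at distance $k$ and all events $E$,
$$P(M(s)\in E)\le e^{k\epsilon}P(M(s')\in E).$$
It is *$(\epsilon,\delta)$-private within distance $k$* if, for all $s,s'\in\mathcal S$ at distance at most $k$ and all events $E$,
$$P(M(s)\in E)\le e^{\epsilon}P(M(s')\in E)+\delta .$$

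The first notion is the form of guarantee in [13]. It implies $(k\epsilon,0)$-privacy within distance $k$. Our constructions are exactly conforming and $\epsilon$-private. Our lower bounds need only conformity and the second notion, for one fixed $k$.

Running times refer to Turing machines with fair coins. We write $m$ for the input length. The table is written in unary, so $m\ge d+n$.

### 1.4 Hardness assumptions

If $\mathsf P=\mathsf{NP}$ and membership in $\mathcal S$ is efficiently checkable, the curator can publish the lexicographically first feasible table with no privacy loss. Lower bounds for explicitly given invariants therefore need an assumption. We use three, separately.

- **(H1)** $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.
- **(H2)** There is no constant $c$ such that, for every fixed $\kappa$, detecting a $\kappa$-clique in an $N$-vertex graph has circuits of size $O(N^c)$. This is non-uniform $\mathsf{FPT}\ne\mathsf{W[1]}$.
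- **(H3)** For some $\sigma>0$, satisfiability of Boolean circuits with $N$ inputs and description length $\ell$ has no circuits of size $2^{\sigma N}\mathrm{poly}(\ell)$.

We do not assume the Exponential Time Hypothesis for 3-SAT, whose refutation has recently been reported; see [21]. As far as we know, those algorithms refute none of (H1)–(H3).

We will use Adleman's observation [2] without further comment. A bounded-error randomized procedure on $\ell$-bit inputs becomes a deterministic circuit after $O(\ell)$ repetitions and a suitable fixing of its coins.

## 2 Trading time for privacy

### 2.1 The exchange rate

Rejection sampling and the Markov chain of [13] consult inequality constraints only by checking whether a proposal satisfies them. We begin with all mechanisms of this kind. A *testing mechanism* receives $s$ and may ask whether tables of its choice lie in $\mathcal S$. Its other computation is unrestricted.

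**Theorem 2.1.** *Let $9d\le T\le e^d$ and $x=d/\ln T$.*

*(a) There is an exactly conforming testing mechanism that makes at most $T$ tests and, on every invariant set, is $\epsilon$-private with*
$$\epsilon\le 2\ln x+2\ln\ln(9x)+10 .$$

*(b) Suppose a conforming testing mechanism makes at most $T$ tests in expectation on every input, and is $(\epsilon,0)$-private within distance 1. Then*
$$\epsilon\ge 2\ln x-9 .$$
*This holds even if $\mathcal S$ is promised to be defined by a total and linear inequalities with coefficients in $\{0,\pm1\}$.*

Part (a) uses the following procedure.

> **Algorithm 1: Perturb, search, fall back**
>
> Input: $s\in\mathcal S$ and an integer radius $1\le R\le d$.
>
> 1. Let $a$ be the power of $1/2$ in $\big(R/(8d),\,R/(4d)\big]$. Draw independent $G_i$ with $P(G_i=j)=(1-a)a^j$ for $j\ge0$, and independent fair signs $\xi_i$. Let $Y_i$ be $s_i+\xi_iG_i$ clipped to $[0,n]$.
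> 2. Test the integer points $t$ with $\|t-Y\|_1\le R$, nearest first, breaking ties lexicographically. Release the first one in $\mathcal S$.
> 3. If there is none, release $s$.

Capping $G_i$ at $n$ does not change $Y$, so step 1 takes worst-case polynomial time. Step 3 releases the confidential table. It does little harm, because step 2 already releases that table at least as often.

*Proof of Theorem 2.1(a).* Let $Q(s,t)$ be the probability that step 2 releases $t$. The probabilities of consecutive values of $\xi_iG_i$ differ by a factor of at most $2/a$. Step 2 depends on $s$ only through $Y$. Hence, for $s,s'\in\mathcal S$ at distance $k$,
$$Q(s,t)\le(2/a)^{2k}Q(s',t).$$

Step 3 is reached only if $\sum_iG_i>R$. We have $E\,2^{G_i}=(1-a)/(1-2a)$, and $1-2a\ge2^{-4a}$ because $a\le1/4$. Therefore
$$P(\text{step 3})\le 2^{4ad-R}(1-a)^d\le(1-a)^d\le Q(s,s).$$
It follows that $Q(s,t)\le P(M(s)=t)\le2Q(s,t)$ for every $t$. The mechanism is thus $\epsilon$-private with
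$$\epsilon=2\ln(2/a)+\ln2\le2\ln(d/R)+7. \tag{2.1}$$

Splitting $t-Y$ into positive and negative parts shows that the number of tests is at most $\binom{2d+R}{R}\le(9d/R)^R$. Take the largest $R\in\{1,\dots,d\}$ with $(9d/R)^R\le T$. The range of $T$ ensures that $R$ exists and that $R<d$.

By maximality, $w=d/(R+1)$ satisfies $w<x\ln(9w)$. Since $\ln(9w)\le3\sqrt w$, this gives $w<9x^2$, and then $w<2x\ln(9x)$. Substituting $d/R\le2w<4x\ln(9x)$ into (2.1) completes the proof. ∎

### 2.2 Two registers

For a lower bound it is not enough to hide a solution near an easily found table, because the mechanism could always publish the easy table. We instead build sets in which every table solves at least one of two problems.

Fix an integer $K$ and a power of two $q\ge2$. A *register* has $K$ source blocks and $K$ target blocks. Each block has $q$ cells, indexed by strings of $\log_2q$ bits. In a *blank* register, every source cell holds one record and every target cell is empty.

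Split a word of $2K\log_2q$ bits into indices $(\alpha_1,\beta_1,\dots,\alpha_K,\beta_K)$. To *write* the word, move one record from cell $\alpha_j$ of source block $j$ to cell $\beta_j$ of target block $j$, for each $j$. Each record carries information in both its origin and its destination. This accounts for the constant 2 in Theorem 2.1.

Our tables have two registers, two flag cells with counts $f_1,f_2$, and a reservoir cell. These occupy $4Kq+3$ cells. Any further cells are empty in the confidential tables. For a table $t$, put $h_c=1-t_c$ on source cells and $h_c=t_c$ on target cells. The *base constraints* are
$$\|t\|_1=2Kq+2,\qquad f_1+f_2\ge1,\qquad h_c\ge0,\qquad \sum_{c\in\text{block}}h_c\le1\ \text{ for each block}.$$
Under them, each block has at most one cell with $h_c=1$. Reading its index, or zeros if there is none, turns register $i$ into a word $w_i(t)$.

Given predicates $\varphi_1,\varphi_2$ on words, define $\mathcal S(\varphi_1,\varphi_2)$ by the base constraints and
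$$f_i\ge1\ \Longrightarrow\ \varphi_i(w_i(t))\text{ holds},\qquad i=1,2. \tag{2.2}$$
When $\varphi_i$ is a CNF formula, we can replace (2.2) by one linear inequality per clause:
$$\sum_c h_c\ge f_i. \tag{2.3}$$
The sum runs over the cells of register $i$ whose index makes some literal of the clause true. These inequalities imply (2.2). They hold when $f_i=0$, and also when $f_i=1$ and a satisfying word has been written.

Suppose $u$ satisfies $\varphi_1$ and $v$ satisfies $\varphi_2$. Let $s(u,v)$ have both words written and $f_1=f_2=1$. Move the record in the first flag to the reservoir, then erase $u$ one record at a time. This is a path of $K+1$ single-record changes inside the invariant set. It ends at a table $s(\circ,v)$ that does not depend on $u$. Define $s(u,\circ)$ symmetrically.

*Proof of Theorem 2.1(b).* The bound is negative when $x<15$, so assume $x\ge15$. Put $K=\lceil\ln T\rceil$, so that $3\le K\le1.5\ln T$. Let $q$ be the largest power of two with $5Kq\le d$. Then $q\ge2$, $q>x/15$, and the construction fits in $d$ cells.

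Choose words $u,v$ independently and uniformly among the $q^{2K}$ possibilities. Let $\varphi_1,\varphi_2$ be the conjunctions of unit clauses specifying them, and define $\mathcal S$ by (2.3). Let $E_1$ consist of the tables that obey the base constraints and have $f_1\ge1$ and $w_1=u$. Define $E_2$ likewise.

Since $\mathcal S\subseteq E_1\cup E_2$, one of these sets receives $M(s(u,v))$ with probability at least $1/4$, averaged over $u,v$. Suppose it is $E_1$; the other case is symmetric. Applying privacy along the path and averaging gives
$$P\big(M(s(\circ,v))\in E_1\big)\ge\tfrac14e^{-\epsilon(K+1)}. \tag{2.4}$$

The set $\mathcal S_0=\mathcal S\cap\{f_1=0\}$ does not depend on $u$, and it agrees with $\mathcal S$ outside $E_1$. It is also an invariant set of the promised form, and it contains $s(\circ,v)$. Run the mechanism on that table with tests answered by $\mathcal S_0$.

This run is independent of $u$. Counting the output, it produces at most $T+1$ tables in expectation, and each lies in $E_1$ for at most one $u$. If none lies in $E_1$, the run with $\mathcal S$ and the same coins is identical. So the left side of (2.4) is at most $(T+1)q^{-2K}$.

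Using $\ln(4T+4)\le K+1.5$ and $\ln q\le K$, we conclude that
$$\epsilon\ge\frac{2K\ln q-K-1.5}{K+1}\ge2\ln q-3\ge2\ln x-9.\qquad ∎$$

The theorem applies to the Markov chain of [13] when it starts at the confidential table and its proposal is chosen without reading the inequalities. To guarantee any fixed pure budget for its final state on all such sets, the chain must run for $e^{\Omega(d)}$ steps. No tuning or stopping rule that uses only tests can avoid this.

The theorem also shows that naive rejection sampling is nearly optimal. Apply it to Double Geometric noise with parameter $a=1/(d+1)$. The congenial law is $a^{\|t-s\|_1}/Z(s)$ on $\mathcal S$, where
$$1\le Z(s)\le(1+2/d)^d\le e^2.$$
The sampler needs at most $e^2$ trials in expectation and is $(2\ln(d+1)+2)$-private. It publishes the confidential table with probability at least $e^{-2}$. Yet no mechanism with polynomially many tests improves on this budget by more than $2\ln\ln d+O(1)$ in the worst case.

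### 2.3 Reading the constraints

A mechanism that reads the description of $\mathcal S$ might prefer one register to the other. The next lemma shows that any such preference can be exploited.

Let $\Phi$ be a set of $\ell$-bit instances of a search problem with efficiently checkable witnesses. A *pairing of length $L$ and step $k$* assigns an invariant set $\mathcal S(\varphi,\psi)$ to each ordered pair of instances, with three properties.

1. A witness $u$ of $\varphi$ gives a member $s(u,\circ)$, and a witness $v$ of $\psi$ gives a member $s(\circ,v)$.
2. Given both witnesses, some member $s(u,v)$ is joined to each of these two by a path in the set. Each path has at most $L$ steps, each of distance at most $k$.
3. Every member can be decoded into a witness of $\varphi$ or a witness of $\psi$.

The description of the set, the tables in property 1, and the decoding must be computable in time polynomial in $\ell$, $d$ and $n$. Section 2.2 gives pairings of length $K+1$ and step 1.

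**Lemma 2.2.** *Let $M$ be conforming and $(\epsilon,\delta)$-private within distance $k$ on the sets of such a pairing, with $\delta\le e^{-\epsilon L}/(8L)$. There is a list of at most $\ell+1$ instances $\psi_j$, with witnesses $v_j$, that has the following property. For every solvable $\varphi\in\Phi$, at least one of the runs*
$$M(s(\circ,v_j))\text{ on }\mathcal S(\varphi,\psi_j),\qquad M(s(v_j,\circ))\text{ on }\mathcal S(\psi_j,\varphi)$$
*yields a witness of $\varphi$ with probability at least $e^{-\epsilon L}/8$.*

These runs have valid inputs whether or not $\varphi$ is solvable.

*Proof.* Fix a witness for each solvable instance. Say that $\psi$ *unlocks* $\varphi$ if one of the two displayed runs, using the witness of $\psi$, succeeds with the stated probability.

Take solvable $\varphi,\psi$, possibly equal, with witnesses $u,v$. By conformity and property 3, there is one of the two instances for which $M(s(u,v))$ yields a witness with probability at least $1/4$. Suppose it is $\varphi$. Each step towards $s(\circ,v)$ changes a probability $\pi$ to at least $e^{-\epsilon}\pi-\delta$. At the end the probability is at least
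$$e^{-\epsilon L}/4-L\delta\ge e^{-\epsilon L}/8.$$
So $\psi$ unlocks $\varphi$. In the other case, $\varphi$ unlocks $\psi$.

Any $g$ solvable instances therefore contain at least $g(g+1)/2$ ordered unlocking pairs. Some instance among them unlocks more than half. Add it to the list, discard those it unlocks, and repeat. There are at most $2^\ell$ instances, so $\ell+1$ rounds suffice. ∎

Fix $\eta\in(0,1)$, $c\ge1$, and a nondecreasing function $T$ with $T(d)\ge d$ and $T(d+1)\le T(d)^2$ for large $d$. Say that a mechanism *beats the threshold by $C$* if it meets two conditions:

- It is conforming and always halts within $T(d)\,m^c$ steps.
- For all large $d$, it is $(\epsilon(d),T(d)^{-C})$-private within distance 1, where
$$0\le\epsilon(d)\le(2-\eta)\ln\frac d{\ln T(d)}-C. \tag{2.5}$$

**Theorem 2.3.** *(a) Under (H3), there is a constant $C$ such that no mechanism for invariant sets given by membership circuits beats the threshold by $C$.*

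*(b) There is a constant $C$ with the following property. Suppose a mechanism for explicit linear constraints with coefficients in $\{0,\pm1\}$ beats the threshold by $C$. Then satisfiability of CNF formulas with $N$ variables, length $\ell$ and unrestricted clause width has circuits of size $2^{(1-\eta/4)N}\mathrm{poly}(\ell)$.*

The proof is in Appendix A. We know of no circuits of the kind in (b). Algorithm 1 runs in time $T(d)\,m^{O(1)}$ on both kinds of input, so the constant 2 is matched from above.

## 3 Contingency tables with invariant margins

### 3.1 Three variables are enough

The sets of Section 2 were designed to be difficult. We now show that the barrier also arises for the two-way margins of a three-way table.

A *cube* is a $2\times2\times2$ subtable. Its *basic move* has entries $\pm1$ on the cube, alternating along each axis, and is zero elsewhere. Adding a basic move changes four records and preserves all two-way margins.

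No smaller change does so. A nonzero array with zero two-way margins has at least two nonzero layers, each with at least four nonzero entries. Four is thus the smallest distance at which a privacy requirement has any content.

**Theorem 3.1.** *Consider conforming mechanisms for $n\times n\times n$ tables of $n$ records, with all three two-way margins invariant.*

*(a) Under (H1), no mechanism takes $\epsilon,\delta>0$ as inputs, is $(\epsilon,\delta)$-private within distance 4, and runs in expected time $\mathrm{poly}(n,1/\epsilon,1/\delta)$.*

*(b) Under (H2), for all $c\ge1$ and $\beta\in(0,1]$ there is $c'>0$ such that no mechanism with expected time $O(n^c)$ is $(c'\ln n,\,n^{-\beta})$-private within distance 4 for all large $n$.*

By (2.1), Algorithm 1 with $R=1$ is a polynomial-time $(6\ln n+7)$-private mechanism for these tables. The order in (b) is therefore tight.

De Loera and Onn [8] showed that three-way tables can represent bounded integer programs. We need a representation in which flipping one variable costs only a few basic moves, with every intermediate table feasible.

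**Lemma 3.2.** *Let $B\in\{0,\pm1\}^{r\times J}$ have at most three entries of each nonzero sign in every column. Let $b\in\mathbb Z^r$ and $\mathcal Z=\{z\in\{0,1\}^J:Bz\ge b\}$. One can compute two-way margins for a table with $r+2J$ levels per axis, and total at most $22J-\sum_ib_i$, whose invariant set $\mathcal S$ has these properties.*

1. *Every $z\in\mathcal Z$ gives a table $t(z)\in\mathcal S$.*
2. *Every table in $\mathcal S$ decodes to a member of $\mathcal Z$.*
3. *If $z,z'\in\mathcal Z$ differ in one coordinate, then $t(z)$ and $t(z')$ are joined in $\mathcal S$ by at most seven basic moves.*

*All these computations take polynomial time.*

*Proof.* **Construction.** Give each row $i$ of $B$ its own level on each axis. These three levels define a cell $\rho_i$. Give each column $j$ its own two levels on each axis. These define a cube $C_j$, with basic move $\mu_j$.

For each $B_{ij}\ne0$, choose a corner $\pi_{ij}$ of $C_j$ with $\mu_j(\pi_{ij})=B_{ij}$, using distinct corners for distinct $i$. Call these corners *ports*. At least one corner of each sign is not a port.

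The cells $\rho_i$ and $\pi_{ij}$ share no level, so they are opposite corners of a cube $C_{ij}$. Choose the sign of its basic move $\mu_{ij}$ so that $\mu_{ij}(\rho_i)=B_{ij}$. Then $\mu_{ij}(\pi_{ij})=-B_{ij}$. Call its six other corners *side cells*. They mix levels of $i$ with levels of $j$, and belong to no other cube of the construction.

Define an array $t_0$ to be $-b_i$ at $\rho_i$ and zero at ports. At every remaining corner of a cube, let it be 1 where that cube's move is $-1$, and 0 otherwise. Let it vanish elsewhere. Each column contributes at most $4+6\cdot3=22$ to the total. We mandate the margins of $t_0$.

For integers $z_j,\tau_{ij}$, the array
$$t(z,\tau)=t_0+\sum_jz_j\mu_j+\sum_{B_{ij}\ne0}\tau_{ij}\mu_{ij}$$
has these margins. Its entries are as follows.

| Cell | Entry |
|---|---|
| $\rho_i$ | $\sum_jB_{ij}\tau_{ij}-b_i$ |
| port $\pi_{ij}$ | $B_{ij}(z_j-\tau_{ij})$ |
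| other corners of $C_j$ | $z_j$ or $1-z_j$; both occur |
| side cells of $C_{ij}$ | $\tau_{ij}$ or $1-\tau_{ij}$; both occur |

For $z\in\mathcal Z$, taking $\tau_{ij}=z_j$ gives a nonnegative table $t(z)$. This proves property 1.

**There are no other tables.** Let $t\in\mathcal S$. Call two levels on different axes *joined* if they occur together in some $\rho_i$, $C_j$ or $C_{ij}$. The mandated margin is zero at every other pair. As $t\ge0$, it is supported on cells whose levels are pairwise joined.

Levels of different rows are never joined, and neither are levels of different columns. Such a cell therefore uses levels of at most one row and one column. If it uses both $i$ and $j$, each of its levels from $j$ is joined to a level of $i$, and hence belongs to $\pi_{ij}$. So the cell is some $\rho_i$, a corner of some $C_j$, or a side cell.

The difference $t-t_0$ is supported on these cells and has zero margins. Consider two side cells of $C_{ij}$ that differ in one coordinate. They share one level of $i$ and one of $j$, and no other permitted cell contains that pair of levels. Hence $t-t_0$ takes opposite values on them. The six side cells form a hexagon under this adjacency, so on them $t-t_0=\tau_{ij}\mu_{ij}$ for an integer $\tau_{ij}$.

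Subtract all these multiples. What remains has zero margins and is supported on the cells $\rho_i$ and the cubes $C_j$, which have disjoint levels. It must vanish at each $\rho_i$ and be an integer multiple $z_j\mu_j$ on each $C_j$. Thus $t=t(z,\tau)$.

Nonnegativity now gives $z\in\{0,1\}^J$ and
$$(Bz)_i\ge\sum_jB_{ij}\tau_{ij}\ge b_i .$$
Each $z_j$ can be read from a corner that is not a port. This proves property 2.

**Paths.** To raise $z_j$ from 0 to 1, first raise each $\tau_{ij}$ with $B_{ij}=-1$. Then raise $z_j$. Finally raise each $\tau_{ij}$ with $B_{ij}=1$. The ports stay nonnegative. Each $\rho_i$ changes at most once, from $(Bz-b)_i\ge0$ to $(Bz'-b)_i\ge0$. This takes at most seven basic moves and proves property 3. ∎

*Proof of Theorem 3.1.* We build a pairing for $\kappa$-clique on $N$-vertex graphs, using the grid encoding associated with Marx [20].

For $1\le i,j\le\kappa$, introduce binary variables $z_{ij}^{uv}$. When $i=j$, the label $(u,v)$ ranges over pairs of equal vertices. When $i\ne j$, it ranges over ordered pairs of adjacent vertices. Impose
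$$\sum_{u,v}z_{ij}^{uv}\le1,\qquad \sum_vz_{ij}^{uv}\ge\sum_vz_{i,j+1}^{uv},\qquad \sum_uz_{ij}^{uv}\ge\sum_uz_{i+1,j}^{uv}. \tag{3.1}$$
The second inequality is imposed for every $u$ and $j<\kappa$, and the third for every $v$ and $i<\kappa$.

Suppose a variable at position $(\kappa,\kappa)$ equals 1. Working backwards, every position has exactly one active label. Its first entry depends only on $i$, and its second only on $j$. The diagonal then forces the labels to be $(u_i,u_j)$ for a single sequence $u_1,\dots,u_\kappa$, which must be a clique. Conversely, given a clique, its $\kappa^2$ variables can be switched on in lexicographic order of $(i,j)$, with (3.1) holding throughout.

For two graphs, take a copy of (3.1) for each. Add one inequality requiring the variables at the two positions $(\kappa,\kappa)$ to sum to at least 1. Every solution now contains a clique of one of the graphs. While either copy is fully on, the other can be switched off one variable at a time.

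In the form $Bz\ge b$, each column has at most three entries $-1$ and two entries $+1$. Also $J\le2\kappa^2N^2$, $r\le7\kappa^2N^2$ and $-\sum_ib_i\le2\kappa^2$. For any $n\ge50\kappa^2N^2$, we can bring the total in Lemma 3.2 up to $n$ by adding a vacuous row $0\ge-h$. Empty levels bring each axis up to length $n$. We obtain a pairing of length $L=7\kappa^2$ and step 4.

Suppose the mechanism has expected time at most $T\ge n$, and that $\delta\le e^{-\epsilon L}/(8L)$. Use the list of Lemma 2.2 as advice. Repeat each run $\lceil24e^{\epsilon L}\rceil$ times and check every proposed clique. Stop if the total time exceeds ten times the bound on its expectation. The procedure has no false positives, and it misses an existing clique with probability at most $e^{-3}+0.1$. Hence $\kappa$-clique has circuits of size
$$O\big((e^{\epsilon L}T)^{c_0}\big) \tag{3.2}$$
for an absolute constant $c_0$. Take $n=50\kappa^2N^2$.

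For (a), set $\epsilon=1/L$ and $\delta=1/(22L)$. Then (3.2) is polynomial in $N$, uniformly over $\kappa\le N$. This contradicts (H1).

For (b), use (H2) to choose $\kappa$ for which there are no circuits of size $O(N^{2c_0(c+1)})$. Put $c'=\beta/(2L)$. Then $e^{\epsilon L}=n^{\beta/2}$, and $\delta=n^{-\beta}$ meets the requirement for large $N$. Now (3.2) contradicts the choice of $\kappa$. ∎

### 3.2 Decomposability is the boundary

Fix $p$ variables and a family $\mathcal F$ of $g\ge1$ nonempty sets of variables. The margin over each set in $\mathcal F$ is invariant. The numbers of levels are part of the input.

The family is *decomposable* if it can be ordered $F_1,\dots,F_g$ so that, for each $j\ge2$, the set $F_j\cap(F_1\cup\dots\cup F_{j-1})$ lies in a single earlier set. Atserias and Kolaitis [3] proved that this condition separates the easy from the NP-complete cases of deciding whether margins admit a table. The same boundary governs private release by a curator who already holds one.

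**Theorem 3.3.** *(a) If $\mathcal F$ is decomposable, then for every rational $\epsilon>0$ there is an exactly conforming $\epsilon$-private mechanism with*
$$E\|M(s)-s\|_1\le8(g+1)d/\epsilon.$$
*Its expected time is polynomial in $d$, $n$, $1/\epsilon$ and the bit length of $\epsilon$.*

*(b) If $\mathcal F$ is not decomposable, both parts of Theorem 3.1 hold for $\mathcal F$ under their respective hypotheses, with $d+n$ in place of $n$ and distance $2^{p-1}$ in place of 4.*

*Proof.* (a) Add Double Geometric noise with parameter $a=2/(2+\epsilon)\ge e^{-\epsilon/2}$ to every cell, and clip to $[0,n]$. The resulting table $y$ is $\epsilon$-private. Its error $D=\|y-s\|_1$ satisfies
$$ED\le 2ad/(1-a^2)\le4d/\epsilon .$$

While some marginal count exceeds its mandated value, delete a record contributing to it. The total excess starts at no more than $gD$, and every deletion reduces it. We reach a table $y'$ with $\|y'-s\|_1\le(g+1)D$.

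The remaining marginal deficits are nonnegative. They agree on overlaps, because they are the margins of $s-y'$. We realize them by the usual gluing. Start with a list of partial records having the required $F_1$ margin. At stage $j$, the list and the $F_j$ deficit have the same margin on their shared variables, since these lie in one earlier set. Match their records on the shared variables and extend the list. Give any unmentioned variable its first level.

Adding these $n-\|y'\|_1\le\|y'-s\|_1$ records to $y'$ gives a member of $\mathcal S$ with error at most $2(g+1)D$. The repair uses only $y$ and the mandated margins. It is the same map for all $s\in\mathcal S$, so it preserves privacy.

(b) We use the following characterization, from [6, Theorem 3.4] and [3, Lemma 3]. If $\mathcal F$ is not decomposable, there is a set $W$ of $w$ variables such that the maximal sets among $\{F\cap W:F\in\mathcal F\}$ are either

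- the edges of a cycle through $W$, with $w\ge4$, or
- all subsets of $W$ of size $w-1$, with $w\ge3$.

Give each variable outside $W$ a single level. We embed the tables of Theorem 3.1 by standard constructions, keeping track of distances.

For a cycle, send each record $(i_1,i_2,i_3)$ to $(i_1,i_2,i_3,\dots,i_3)$. The margins between consecutive copies of the third variable are diagonal, which forces the copies to agree. The other three margins are the original ones. This is a distance-preserving bijection of invariant sets.

In the second case there is nothing to do if $w=3$. Otherwise use a Lawrence lifting. Append binary variables $y\in\{0,1\}^{w-3}$. Put $t'(i,y)=t(i)$ when $y$ has even parity, and $t'(i,y)=n-t(i)$ when it has odd parity.

A margin that sums out a binary variable is identically $n$. Every table with these margins is therefore the lift of its slice at $y=0$. The remaining margins are determined by, and determine, the two-way margins of that slice. We again have a bijection of invariant sets, and it multiplies distances by $2^{w-3}$.

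In both cases the new margins, the bijection and its inverse are computable in polynomial time. For large $n$, the new size lies between $n$ and $n^{p+2}$. Distance 4 becomes at most $2^{p-1}$. A mechanism for $\mathcal F$ would thus contradict Theorem 3.1, after dividing $c'$ by $p+2$. ∎

## 4 Discussion

### 4.1 Exactness is what costs

The barrier in Section 3 disappears if each margin may be slightly wrong. Given a noisy table, linear programming finds an $L_1$-nearest nonnegative real table with the mandated margins. The Beck–Fiala theorem [5] says that if each entry of a real vector occurs in at most $g$ sums, then the entries can be rounded up or down in polynomial time while changing each sum by less than $g$.

For three-way tables, any positive budget is therefore attainable efficiently if every two-way marginal count may be off by two. Under (H2), requiring exact agreement raises the necessary budget to order $\ln n$.

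These are worst-case statements, and the hard three-way tables are sparse. They do not show that the example in [13] or the Census constraints in [1] are difficult. They show that an efficient private implementation must rely on structure in the invariants or the data.

### 4.2 When a feasible table is public

If a member of $\mathcal S$ is publicly known, releasing it is conforming and perfectly private. A lower bound must then ask for some accuracy, but very little is needed.

Add to the construction of Section 2.2 a third flag $f_0$, and relax the flag constraint to $f_0+f_1+f_2\ge1$. Add two cells that must hold $H$ new records between them, with at least $Hf_0$ in the second. Blank registers with $f_0=1$ now give a public member.

Our confidential tables have $f_0=0$ and all $H$ records in the first cell. Any member with $L_1$ error less than $2H$ also has $f_0=0$, so it still carries a witness. Apart from constants and the coefficient $H$, the arguments of Section 2 therefore apply to mechanisms that, with probability at least $1/2$, are feasible and have error below $2H$. Taking $H=d^2$ makes this error bound nearly the largest possible value, $2n$.

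### 4.3 Future directions

The mechanism in Theorem 3.3(a) uses post-processing. We have not determined for which decomposable families the congenial distribution itself can be sampled efficiently. The constant $c'$ in Theorem 3.1(b) depends on the exponent of the running time, and we do not know whether it must. It also remains open whether non-uniformity can be removed from the hypotheses, and whether the term $2\ln\ln(9x)$ in Theorem 2.1 is necessary.

## A Proof of Theorem 2.3

Let $\theta\in(0,\eta/50]$ be a constant chosen below, and put $C=2/\theta$. Then $C\ge2\ln(32/\theta)$. Suppose a mechanism beats the threshold by $C$. An *instance* means a circuit in part (a) and a CNF formula in part (b), with $N$ variables and description length $\ell\ge N$. We may assume $N$ is large, since bounded $N$ is handled by exhaustive search.

**From the mechanism to a guessing circuit.** Let $d$ be the largest integer with $\ln T(d)\le\theta N$. The assumptions on $T$ give
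$$d\le e^{\theta N},\qquad \ln T(d)>\theta N/2.$$
Put $x=d/\ln T(d)$. By (2.5), $x\ge e^{C/2}\ge32/\theta$. Hence $d/N\ge\theta x/2\ge16$.

Let $q$ be the largest power of two not exceeding $d/N$. Put
$$K=\lceil N/(2\log_2q)\rceil\le N/8+1.$$
For large $N$ we have $4Kq+3\le d$. The registers of Section 2.2 therefore fit, and they hold at least $N$ bits each. Surplus bits are ignored. We use (2.2) for circuits and (2.3) for CNF formulas.

Since $x\le4q/\theta$, (2.5) gives $\epsilon\le(2-\eta)\ln q$. With $L=K+1$ and $\ln q\le\theta N$,
$$\epsilon L\le(1-\eta/2)N\ln2+4\theta N .$$
As $4\theta<(\eta/6)\ln2$, for large $N$ we have
$$e^{-\epsilon L}/8\ge2^{-(1-\eta/3)N}.$$
Moreover $\delta=T(d)^{-C}\le e^{-N}\le e^{-\epsilon L}/(8L)$, so Lemma 2.2 applies.

Hardwire its list, perform each run once, and output a verified witness if one appears. This is a randomized circuit $G$ that solves each satisfiable instance with probability at least $2^{-(1-\eta/3)N}$. Its size is at most $(e^{\theta N}\ell)^{c_1}$, where $c_1$ depends only on $c$.

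**Part (b).** Choose $\theta$ with $c_1\theta\le(\eta/12)\ln2$. Repeat $G$ a total of $O(\ell\,2^{(1-\eta/3)N})$ times and fix the coins. The resulting circuit has size $2^{(1-\eta/4)N}\mathrm{poly}(\ell)$.

**Part (a).** We use the exponential amplification idea of Paturi and Pudlák [22], and give the argument in the form needed here.

Put $N'=\lceil(1-\eta/4)N\rceil$, which is at most $(1-\eta/5)N$ for large $N$. Let $\Lambda$ be a uniformly random affine map over $\mathbb F_2$ from $\{0,1\}^{N'}$ to the coin strings of $G$. Its values are uniform and pairwise independent. Given a circuit $\varphi$, form
$$\varphi'(z)=\varphi\big(G(\varphi;\Lambda(z))\big).$$

If $\varphi$ is unsatisfiable, so is $\varphi'$. Otherwise the number of solutions of $\varphi'$ is a sum of pairwise independent indicators with mean at least $2^{\eta N/12}$. By Chebyshev's inequality, it is zero with probability at most $2^{-\eta N/12}$.

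A description of $\varphi'$, padded to a fixed length, can be produced by a randomized circuit of size $(e^{\theta N}\ell)^{c_2}$. Here $c_2\ge1$ depends only on $c$.

Since $\varphi'$ is again a circuit, the step can be repeated with fresh advice. Choose a constant $j$ with $(1-\eta/5)^j\le\sigma/2$, where $\sigma$ is the constant in (H3). Throughout $j$ rounds the number of inputs remains at least $(3/4)^jN$, so the total error probability tends to zero. At the end there are at most $\sigma N/2$ inputs. By induction, the description length is at most $(e^{\theta N}\ell)^{(2c_2)^j}$.

Finish by exhaustive search and fix the coins. The total circuit size is at most
$$2^{\sigma N/2}(e^{\theta N}\ell)^{c_3},$$
where $c_3$ depends on $c$, $\eta$ and $\sigma$, but not on $\theta$. Choosing $\theta\le(\sigma\ln2)/(2c_3)$ contradicts (H3). ∎
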